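# The Optimal Error Covariance of Decentralized Online Regression Over Noisy Time-Varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the nodes of a network can learn a linear regression model from analog signals exchanged over noisy, directed and time-varying links. Let $J(k)$ be the accumulated sum of the local Gram matrices and the noise-weighted Laplacians of the graphs with their orientations erased. For Gaussian noises, the $i$-th diagonal block of $J(k)^{-1}$ is an asymptotic minimax lower bound for the error of node $i$. It holds for every algorithm, linear or not, whose signals do not amplify the unknown parameter. This class contains all consistent linear consensus plus innovations algorithms, whatever their gains, weights and regularization. We construct an algorithm in the class that attains the bound at all nodes at once. It allows additive and multiplicative martingale difference noises, and needs neither stationarity nor balanced graphs. For a scalar parameter, the optimal mean square error is therefore an effective resistance. We also find the exact leading term of the optimal regret in this class. Finally, on graphs of bounded degree, every algorithm whose nodes transmit their own estimates has an error floor independent of the network size.

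## I. Introduction

Pooling data improves statistical accuracy. If $N$ similar sensors report to a fusion center, the variance of the estimate falls by a factor of $N$. Decentralized online learning seeks the same benefit through exchanges between neighbors. With exact communication this is possible: Kar, Moura and Poor [4] constructed consensus plus innovations estimators that are asymptotically as accurate as the centralized one.

For noisy links, the available results on such estimators analyze particular algorithms. Kar, Moura and Ramanan [3] computed the asymptotic covariance of a linear recursion. Vukovic *et al.* [5] did so for a nonlinear one, and Bajovic *et al.* [6] observed that extra links can increase its variance. Zhang, Li and Fu [1], building on [2], allowed non-stationary regression matrices, random digraphs, and additive and multiplicative link noises. For their regularized algorithm they proved consistency, a mean square error $O(k^{-\tau}\ln k)$ and a regret $O(T^{1-\tau}\ln T)$, with $\tau\in(0.5,1)$. They asked how regularization should be designed to reach the optimal rate.

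That question requires knowing what the optimum is. The excitation condition of [1] is stated through a matrix that adds symmetrized Laplacians to local Gram matrices. There it arises from a Lyapunov computation. We show that this matrix, with the links weighted by their noise levels, is the Fisher information of the noisy network.

- Its inverse bounds the error of every non-amplifying algorithm (Theorem 1).
- One such algorithm attains the bound at every node, along each sample path that is sufficiently connected and excited (Theorem 2).
- If the nodes transmit their estimates, the gain from cooperation is bounded on graphs of bounded degree, with no restriction on the update rule (Theorem 3).

We also show that, on a ring with unit weights, the algorithm of [1] misses the optimum by a factor that is unbounded as the link noise decreases, however it is tuned.

Historically, the closest result is due to Elias [7]. He studied networks of Gaussian channels with one source, one sink and linear relays, bounded their best signal-to-noise ratio, and computed it for series-parallel and bridge networks. The resistor-like composition of noise along linear relays is thus classical, as is the series law for Fisher information [8]. Effective resistance also gives the covariance for estimation from relative measurements [9], and governs the coherence of noisy consensus [10]. Information-theoretic bounds on the time of network computation are given in [11]. The contribution here is a converse for interactive nonlinear algorithms on graphs with cycles and many sources, together with its exact attainment on time-varying digraphs.

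Several tools are borrowed. The passage from divergence to risk follows the van Trees method [12]. The proof of Theorem 3 uses the idea of Rissanen's redundancy bound [13]. Our algorithm applies recursive least squares to a relative measurement model like that of [9].

Section II describes the model and the algorithm. Section III states the results, Section IV evaluates two examples, and Section V concludes. The proofs are in the appendices.

*Notation and symbols:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$. We write $[g]_i$ or $g_i$ for the $i$-th block of $g\in\mathbb R^{Nn}$, and $[A]_{ii}$ for the $i$-th diagonal $n\times n$ block of $A$. The relation $A\ge B$ means that $A-B$ is positive semi-definite. KL denotes relative entropy. The positive constants $c,C$ may change from line to line.

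## II. Decentralized Linear Regression Over Noisy Links

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$. At instant $k$ the network is a digraph without self-loops, with edge set $\mathcal E(k)$. Put $\mathcal N_i(k)=\{j:(j,i)\in\mathcal E(k)\}$. Node $i$ observes the unknown $x_0\in\mathbb R^n$ through
$$y_i(k)=H_i(k)x_0+v_i(k).\tag{1}$$
It broadcasts a signal $z_i(k)\in\mathbb R^n$ and receives
$$\mu_{ji}(k)=z_j(k)+f_{ji}\big(z_j(k)-z_i(k)\big)\xi_{ji}(k),\qquad j\in\mathcal N_i(k).\tag{2}$$

The graphs, any edge weights, and the regression matrices form the *environment*. The *record* of node $i$ is
$$D_i(k)=\big(y_i(s),\mu_{ji}(s):s<k,\ j\in\mathcal N_i(s)\big).$$
An *algorithm* is a family of Borel maps that produce the signal $z_i(k)$ and the estimate $x_i(k)$ from $D_i(k)$. The maps may depend on the whole environment. The algorithm is *affine* if they are affine. For example, the algorithm of [1], with deterministic initial values, takes $z_i(k)=x_i(k)$ and
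$$\begin{aligned}x_i(k+1)={}&(1-\lambda(k))x_i(k)+a(k)H_i^T(k)\big(y_i(k)-H_i(k)x_i(k)\big)\\&+b(k)\sum_{j\in\mathcal N_i(k)}w_{ij}(k)\big(\mu_{ji}(k)-x_i(k)\big).\end{aligned}\tag{3}$$

Let $\zeta(k)$ stack all $v_i(k)$ and $\xi_{ji}(k)$. Let $\mathscr F(k)$ be generated by the whole environment and $\zeta(0),\dots,\zeta(k)$.

**(A1)** There are $\sigma\ge0$ and $\beta>0$ such that $|f_{ji}(x)|\le\sigma\|x\|+\beta$.

**(A2)** $\mathbb E[\zeta(k)|\mathscr F(k-1)]=0$ and $\mathbb E[\zeta(k)\zeta^T(k)|\mathscr F(k-1)]\le I$.

These correspond to the noise assumptions of [1], with the variance bound normalized to one. In the *Gaussian case*, $f_{ji}\equiv\beta$ and the $\zeta(k)$ are i.i.d. standard normal vectors, independent of the environment.

Except in Lemma 2, **we fix a sample path of the environment**. Expectations are over the noises, and constants may depend on the path.

Put $\mathcal H(k)=\mathrm{diag}(H_1(k),\dots,H_N(k))$ and
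$$G(k)=\sum_iH_i^T(k)H_i(k),\qquad L(k)=\sum_{(j,i)\in\mathcal E(k)}(e_i-e_j)(e_i-e_j)^T.$$
Define
$$Q(k)=\mathcal H^T(k)\mathcal H(k)+\beta^{-2}L(k)\otimes I_n,\qquad J(k)=\sum_{s<k}Q(s),\qquad R_i(k)=[J(k)^{-1}]_{ii},\tag{4}$$
the last whenever $J(k)$ is invertible. The global error is $\delta(k)=x(k)-\mathbf 1_N\otimes x_0$.

**Definition 1.** Fix a nonempty open set $\Theta\subset\mathbb R^n$. In the Gaussian case, a superscript $\theta$ denotes the run with $x_0=\theta$, all runs being driven by the same noises. The *sensitivity* of an algorithm is
$$\kappa(k)=\max_j\sup_{\theta\ne\theta'\in\Theta}\frac{\|z_j^\theta(k)-z_j^{\theta'}(k)\|_2}{\|\theta-\theta'\|}.$$
The algorithm is *non-amplifying* if every $\kappa(k)$ is finite and $\limsup_k\kappa(k)\le1$.

**Remark 1.** For an affine algorithm, $z_j^\theta(k)=C_j(k)\theta+z_j^0(k)$ with $C_j(k)$ deterministic. If $z_j^\theta(k)\to\theta$ in probability for all $\theta\in\Theta$, then $C_j(k)\to I_n$. So every affine algorithm that transmits consistent estimates is non-amplifying. This includes (3) whenever it is consistent, and its variants with matrix gains or averaged outputs. Some restriction is necessary, since magnifying the signals makes additive link noise negligible.

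We now construct the algorithm. Time is divided into epochs $r=1,2,\dots$. Throughout epoch $r$, node $i$ outputs $\bar x_i(r-1)$, where $\bar x_i(0)=0$. The following subroutine carries a vector across the network.

**Relay of $w\in\mathbb R^n$ from node $l$ in epoch $r$.** There are $r$ stages of $r^4$ instants each, and the signals are constant within a stage. Node $l$ always transmits $w$. Every other node starts from $z_i=0$ and, after each stage, sets
$$z_i\leftarrow z_i+\frac1{Nr^4}\sum_{k\in\text{stage}}\ \sum_{j\in\mathcal N_i(k)}\big(\mu_{ji}(k)-z_i\big).\tag{5}$$
The final value of $z_i$ is node $i$'s *copy* of $w$.

Epoch $r$ has three steps.

**Step 1 (data phase).** During a set $\mathcal K_r$ of $r^6$ consecutive instants, node $l$ transmits $\bar x_l=\bar x_l(r-1)$. It accumulates
$$S_l(r)=\sum_{k\in\mathcal K_r}\Big[e_l\otimes H_l^T(k)\big(y_l(k)-H_l(k)\bar x_l\big)+\beta^{-2}\sum_{j\in\mathcal N_l(k)}(e_l-e_j)\otimes\big(\mu_{jl}(k)-\bar x_l\big)\Big],$$
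$$\Delta_l(r)=\sum_{k\in\mathcal K_r}\Big[e_le_l^T\otimes H_l^T(k)H_l(k)+\beta^{-2}\sum_{j\in\mathcal N_l(k)}(e_l-e_j)(e_l-e_j)^T\otimes I_n\Big].$$

**Step 2 (exchange phase).** Each node $l$ in turn relays the matrix $r^{-7}\sum_{m\le r}\Delta_l(m)$ and the vector $s_l=r^{-3}S_l(r)$, in pieces of dimension $n$. This takes $N^2(Nn+1)r^5$ instants.

**Step 3 (update).** Node $i$ adds its copies of the vectors to form $\hat s_i$. It adds its copies of the matrices to the ridge term $r^{-7}I$. It projects this sum, in Frobenius norm, onto $\{A=A^T:A\ge r^{-1}I\}$, obtaining $\hat A_i$. Then
$$\bar x_i(r)=\bar x_i(r-1)+r^{-4}\big[\hat A_i^{-1}\hat s_i\big]_i.\tag{6}$$

A node needs a common clock, $N$, $\beta$, its own data, and the labels of itself and of the nodes it hears. It needs no statistics of the environment, and it need not know who hears it.

## III. Main Results

The converse rests on the following lemma. Let $P^\theta_{i,k}$ be the law of $D_i^\theta(k)$.

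**Lemma 1.** In the Gaussian case, for every algorithm, all $\theta,\theta_1,\dots,\theta_N\in\mathbb R^n$ and all $i,k$,
$$\mathrm{KL}\big(P_{i,k}^{\theta_i}\,\|\,P_{i,k}^\theta\big)\le\frac12\sum_{s<k}\Big[\sum_l\|H_l(s)(\theta_l-\theta)\|^2+\beta^{-2}\sum_{(j,l)\in\mathcal E(s)}\|z_j^{\theta_l}(s)-z_j^{\theta_j}(s)\|_2^2\Big].$$

The points $\theta_l$, $l\ne i$, are free. Restricting them to $\{\theta,\theta_i\}$ gives bounds of cut-set type. Letting them vary gradually across the network gives the sharp bound.

Fix any closed cube $B\subset\Theta$, with side $\ell$ and center $\theta^*$. On $B$ define the probability density
$$p(\theta)=\prod_{a=1}^n\frac2\ell\cos^2\frac{\pi(\theta^{(a)}-\theta^{*(a)})}{\ell},$$
where $\theta^{(a)}$ is the $a$-th coordinate. Also put
$$J_\kappa(k)=\sum_{s<k}\big[\mathcal H^T(s)\mathcal H(s)+\kappa^2(s)\beta^{-2}L(s)\otimes I_n\big].$$

**Theorem 1.** Consider the Gaussian case, with arbitrary graphs and regression matrices.

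(I) For every algorithm with $\kappa(s)<\infty$ for $s<k$, and every $u\in\mathbb R^n$,
$$\int_B\mathbb E\big[(u^T(x_i^\theta(k)-\theta))^2\big]p(\theta)\,d\theta\ \ge\ u^T\big[(J_\kappa(k)+4\pi^2\ell^{-2}I)^{-1}\big]_{ii}u.\tag{7}$$

(II) If the algorithm is non-amplifying and $\lambda_{\min}(J(k))\to\infty$, then the right side of (7) is at least $(1-o(1))u^TR_i(k)u$, uniformly in $u$.

(III) Suppose that $\lambda_{\min}(J(k))\to\infty$, the algorithm is affine, and all its signals and estimates converge in probability to $\theta$ for each $\theta\in\Theta$. Then, at every single $x_0$,
$$\liminf_{k\to\infty}\frac{\mathbb E\|x_i(k)-x_0\|^2}{\operatorname{tr}R_i(k)}\ge1.$$

For attainability we use three sample path conditions. Let $\mathcal T_m$ be the set of integers in $[m^2,(m+1)^2)$. We ask for $c_1,c_2>0$ such that the following hold for all large $m$ and $k$.

**(C1)** For every nonempty proper subset $\mathcal S\subset\mathcal V$, links from $\mathcal S$ to its complement occur at least $c_1m$ times during $\mathcal T_m$, counted with multiplicity.

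**(C2)** $\sum_{s\in\mathcal T_m}\|\mathcal H(s)\|^2\le c_2m$.

**(C3)** $\sum_{s<k}G(s)\ge c_1kI_n$.

No graph need be connected or balanced, and $J(k)/k$ need not converge. The hypotheses of the next lemma follow from those of Theorems 2–4 in [1].

**Lemma 2.** Let the environment be adapted to a filtration. Suppose that the weights vanish off the edge sets, $|w_{ij}(k)|\le\rho_0$, and $\sup_k\mathbb E\|\mathcal H(k)\|^8<\infty$. Divide time into blocks of a fixed length $h$. Suppose that there is $\gamma_0>0$ such that, conditionally on the past of each block:

(i) the expected sum of its graphs is balanced with nonnegative weights, and the second smallest eigenvalue of its symmetrized Laplacian is at least $\gamma_0$;

(ii) the expected sum of its matrices $G(k)$ is at least $\gamma_0I_n$.

Then (C1)–(C3) hold almost surely.

**Theorem 2.** Under (A1)–(A2) and (C1)–(C3), we have $ckI\le J(k)\le CkI$ for large $k$. Uniformly for $x_0$ in bounded sets, the algorithm (6) satisfies
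$$\mathbb E\big[\delta(k)\delta^T(k)\big]\le\big(1+O(k^{-1/14})\big)J(k)^{-1}.\tag{8}$$
It is non-amplifying with $\Theta=\mathbb R^n$. Its power $\mathbb E\|z_i(k)\|^2$ is bounded in $k$, and the time average of this power tends to $\|x_0\|^2$.

**Proof sketch.** For the converse, we perturb the link noises so that each node $l$ sees exactly what it would see if the parameter were $\theta_l$. The entropy cost of the perturbation is bounded by the quadratic form of $J_\kappa(k)$. For attainability, the residual $\mu_{jl}(k)-\bar x_l$ measures the difference between the errors of two nodes, so it is as useful to the sender as to the receiver. Averaged residuals are small and almost independent of $x_0$. They can therefore be rescaled and relayed with negligible loss, at bounded power and vanishing sensitivity.

On a fixed path of the environment, the regret of [1] equals
$$\mathrm{Regret}(i,T)=\frac12\sum_{k=0}^T\mathbb E\big[(x_i(k)-x_0)^TG(k)(x_i(k)-x_0)\big].$$
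Let $\mathcal R_i(T)=\frac12\sum_k\operatorname{tr}(G(k)R_i(k))$, summed over those $k\le T$ for which $J(k)$ is invertible.

**Corollary 1.** In the Gaussian case, under (C1)–(C3), $\mathcal R_i(T)$ is of exact order $\ln T$, and
$$\min\ \limsup_{k\to\infty}\ \sup_{x_0\in B}\frac{\mathbb E\|x_i(k)-x_0\|^2}{\operatorname{tr}R_i(k)}=1,\qquad\min\ \limsup_{T\to\infty}\ \sup_{x_0\in B}\frac{\mathrm{Regret}(i,T)}{\mathcal R_i(T)}=1.$$
The minima are over all non-amplifying algorithms. The algorithm (6) attains both, for all $i$.

**Remark 2.** By (8), the Gaussian case is asymptotically least favorable under (A1)–(A2). In particular, the multiplicative intensity $\sigma$ does not affect the optimum. Neither do the directions of the links, and adding a link never hurts.

For $n=1$, replace each use of a link by a resistor $\beta^2$, and join node $l$ to ground by a conductance $\sum_{s<k}\|H_l(s)\|^2$. Then $R_i(k)$ is the effective resistance between node $i$ and ground.

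**Remark 3.** The theorems also give the optimum under $\limsup\kappa(k)\le K$, for every $K>0$: replace $\beta$ by $\beta/K$ in (4). The converse follows from (7). For attainability, multiply transmitted signals by $K$ and divide received ones by $K$.

Digital codes generally have infinite sensitivity, and Theorem 1 says nothing about them. The next result has no sensitivity assumption. It assumes only the communication rule of [1], that each node transmits its current estimate.

**Theorem 3.** In the Gaussian case, suppose that $\|Q(k)\|\le q$ for all $k$. Every algorithm with $z_i(k)=x_i(k)$ for all $i,k$ satisfies
$$\liminf_{T\to\infty}\frac1{\ln T}\ \sup_{x_0\in B}\ \frac1N\sum_{i=1}^N\sum_{k=0}^T\mathbb E\|x_i(k)-x_0\|^2\ \ge\ \frac nq.$$

**Remark 4.** Let $H_i(k)=I_n$, and let each node meet at most $d$ directed links at each instant. One may take $q=1+2d/\beta^2$, which does not depend on $N$. For a fusion center the corresponding limit is $n/N$. So any fixed level of additive link noise rules out a speedup proportional to $N$ for these algorithms.

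## IV. Numerical Examples

The values below come from closed formulas. Both examples are in the Gaussian case with $n=1$.

**Example 1.** Take a directed cycle in which one node has $H_i=1$ and the others have $H_i=0$. For the node $d$ hops downstream of the observer, Remark 2 gives
$$kR_i(k)=1+\beta^2\,\frac{d(N-d)}N.$$
Forwarding the observations and averaging them gives $1+\beta^2d$. For $N=10$ and $\beta=1$, the limits of $k$ times the mean square error are as follows.

| $d$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| Forwarding | 2 | 4 | 6 | 8 | 10 |
| Optimum | 1.9 | 3.1 | 3.5 | 3.1 | 1.9 |

The last node is as accurate as the first, although every observation reaches it through nine noisy links.

**Example 2.** Take a two-way ring with $N\ge3$, $H_i=1$ for all $i$, and $0<\beta\le1$. With $\nu_j=2-2\cos(2\pi j/N)$,
$$kR_i(k)=\frac1N\sum_{j=0}^{N-1}\frac1{1+2\nu_j/\beta^2}\ \longrightarrow\ \frac{\beta}{\sqrt{\beta^2+8}}\qquad(N\to\infty).$$
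Run (3) with unit weights and any nonnegative sequences $a(k),b(k),\lambda(k)\to0$ with $\sum_ka(k)=\infty$. If it is consistent on $\Theta$, then
$$\liminf_{k\to\infty}k\,\mathbb E|x_i(k)-x_0|^2\ge c\sqrt\beta\tag{9}$$
for an absolute constant $c>0$. On large rings with good links, the optimal gain over an isolated node is thus of order $\beta^{-1}$. No such choice of gains and regularization gives more than order $\beta^{-1/2}$.

## V. Conclusions

For non-amplifying algorithms, the optimal error covariance at node $i$ is asymptotically $[J(k)^{-1}]_{ii}$, and the optimal regret is $(1+o(1))\mathcal R_i(T)$. Both statements hold on every sample path that satisfies (C1)–(C3).

The algorithm (6) establishes attainability and is not designed for practice. It handles $Nn\times Nn$ matrices, and its guaranteed approach to the bound is slow. It remains open (i) to attain the bound with memory proportional to the degree, (ii) to attain it when the excitation grows sublinearly, and (iii) to find the best constant in Theorem 3.

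## Appendix A. Proofs of Theorems 1–3 and Corollary 1, and Verification of Example 2

**Proof of Theorem 1.** (I) Let $\phi$ be $u^Tx_i(k)$ clipped to the interval $\{u^T\theta:\theta\in B\}$. Clipping does not increase the left side of (7). Put
$$\psi(\theta)=\mathbb E\phi^\theta,\qquad V(\theta)=\operatorname{Var}\phi^\theta,\qquad\chi(\theta)=\psi(\theta)-u^T\theta.$$
Fix $g\in\mathbb R^{Nn}$. For small $t>0$, the points $\theta_l=\theta+tg_l$ lie in $\Theta$ for all $\theta\in B$. By Lemma 1,
$$\mathrm{KL}\big(P_{i,k}^{\theta+tg_i}\|P_{i,k}^\theta\big)\le\tfrac12t^2g^TJ_\kappa(k)g.$$
Apply the entropy inequality $\mathbb E_{P'}F\le\mathrm{KL}(P'\|P)+\ln\mathbb E_Pe^F$ to $F=t(\phi-\psi(\theta))$. Since $\phi$ is bounded, we get, uniformly on $B$,
$$t\big(\psi(\theta+tg_i)-\psi(\theta)\big)\le\tfrac12t^2\big(g^TJ_\kappa(k)g+V(\theta)\big)+O(t^3).\tag{A.1}$$
Equivalently,
$$V(\theta)\ge2u^Tg_i-g^TJ_\kappa(k)g+\frac2t\big(\chi(\theta+tg_i)-\chi(\theta)\big)-O(t).$$
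Extended by zero, $p$ is $C^1$ with compact support, and $\chi$ is locally bounded. Integrate against $p$, move the shift onto $p$, and let $t\to0$. This gives
$$\int(V+\chi^2)p\ \ge\ 2u^Tg_i-g^TJ_\kappa(k)g+\int\big(\chi^2p-2\chi\,g_i^T\nabla p\big).$$
By completing the square, the last integral is at least
$$-\int_B\frac{(g_i^T\nabla p)^2}{p}=-4\pi^2\ell^{-2}\|g_i\|^2\ge-4\pi^2\ell^{-2}\|g\|^2.$$
Maximizing over $g$ proves (7).

(II) Fix $\epsilon>0$. We have $\kappa^2(s)\le1+\epsilon$ for all but finitely many $s$. Hence, for large $k$,
$$J_\kappa(k)+4\pi^2\ell^{-2}I\le(1+\epsilon)J(k)+CI\le(1+2\epsilon)J(k).\tag{A.2}$$
Inverting proves the claim.

(III) By Remark 1, (A.2) applies. Moreover $x_i^\theta(k)=C_k\theta+x_i^0(k)$ with $C_k\to I_n$. This vector is Gaussian, with a covariance $\Sigma_k$ that does not depend on $\theta$. Therefore (A.1) holds for $\phi=u^Tx_i(k)$ without clipping and without remainder:
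$$u^T\Sigma_ku\ge2u^TC_kg_i-g^TJ_\kappa(k)g.$$
Use (A.2) and maximize over $g$ to get $\Sigma_k\ge(1+2\epsilon)^{-1}C_kR_i(k)C_k^T$. Taking traces finishes the proof. ∎

**Proof of Theorem 2.** Epoch $r$ ends at an instant $t_r\sim r^7/7$. Put
$$\Delta(r)=\sum_l\Delta_l(r)=\sum_{k\in\mathcal K_r}Q(k),\qquad M_r=I+\sum_{m\le r}\Delta(m),\qquad A_r=r^{-7}M_r.$$
The bounds on $J(k)$ are in Lemma C.1. For $t_r\le k<t_{r+1}$, the instants before $k$ outside $\mathcal K_1,\dots,\mathcal K_r$ form $r$ exchange phases and part of one epoch. So the same lemma gives
$$\|\Delta(r)\|\le Cr^6,\qquad\|J(k)-M_r\|\le Cr^6,\qquad cr^7I\le M_r\le Cr^7I.\tag{A.3}$$
Write $\delta_r=\bar x(r)-\mathbf 1_N\otimes x_0$, $U_r=M_r\delta_r$ and $u_r=\|U_r\|_2$. Then $\|\delta_{r-1}\|_2\le Cr^{-7}u_{r-1}$.

*Step 1: the data phase.* By (1) and (2),
$$S_l(r)=-\Delta_l(r)\delta_{r-1}+W_l(r),$$
where
$$W_l(r)=\sum_{k\in\mathcal K_r}\Big[e_l\otimes H_l^T(k)v_l(k)+\beta^{-2}\sum_{j\in\mathcal N_l(k)}f_{jl}(\bar x_j-\bar x_l)\,(e_l-e_j)\otimes\xi_{jl}(k)\Big].$$
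Thus $W(r)=\sum_lW_l(r)$ has the form $\sum_{k\in\mathcal K_r}\Gamma(k)\zeta(k)$, where $\Gamma(k)$ is $\mathscr F(t_{r-1}-1)$-measurable. By (A1),
$$\Gamma(k)\Gamma^T(k)\le(1+C\|\delta_{r-1}\|)^2Q(k).$$
By (A2), the $W(r)$ are martingale differences, and
$$\mathbb E[W(r)W^T(r)]\le(1+C\|\delta_{r-1}\|_2)^2\Delta(r).\tag{A.4}$$
The same bound holds for each $W_l(r)$. Consequently,
$$\|s_l\|_2\le C(1+r^3\|\delta_{r-1}\|_2)\le C(1+r^{-4}u_{r-1}).\tag{A.5}$$

*Step 2: the exchange phase.* Put $s=\sum_ls_l$. The update (6) reads
$$\delta_r=\delta_{r-1}+M_r^{-1}\sum_lS_l(r)+\varepsilon_r,$$
where
$$[\varepsilon_r]_i=r^{-4}\big[\hat A_i^{-1}(A_r-\hat A_i)A_r^{-1}s+\hat A_i^{-1}(\hat s_i-s)\big]_i.\tag{A.6}$$
For large $r$ we have $A_r\ge r^{-1}I$. The projection then does not increase the Frobenius distance to $A_r$.

Condition on the end of the data phase, which fixes all $s_l$. The relayed matrices are deterministic and bounded. By Lemma C.2, the conditional root mean squares of $\hat A_i-A_r$ and $\hat s_i-s$ are at most $Cr^{-2}$ and $Cr^{-2}(1+\sum_l\|s_l\|)$, respectively. Also $\|\hat A_i^{-1}\|\le r$ and $\|A_r^{-1}\|\le C$. Hence
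$$\|M_r\varepsilon_r\|_2\le Cr^2\Big(1+\sum_l\|s_l\|_2\Big)\le C(r^2+r^{-2}u_{r-1}).\tag{A.7}$$
Enlarging $C$ covers the finitely many remaining $r$, since $\|\hat A_i^{-1}-A_r^{-1}\|\le r+C$.

*Step 3: the covariance.* Multiplying the update by $M_r$ gives
$$U_r=U_{r-1}+W(r)+M_r\varepsilon_r.\tag{A.8}$$
The first two terms are orthogonal. Use (A.4), (A.7) and $(x+y)^2\le(1+1/r)x^2+(1+r)y^2$. For large $r$ this yields
$$u_r^2\le(1+2/r)u_{r-1}^2+Cr^6.$$
Since $(1+2/r)(r-1)^7\le r^7-r^6$, induction gives $u_r^2\le Cr^7$. Therefore
$$\|\delta_r\|_2\le Cr^{-7/2},\qquad\|s_l\|_2\le C,\qquad\|M_r\varepsilon_r\|_2\le Cr^2.\tag{A.9}$$
By (A.8), $U_r=X_r+Y_r$, where $X_r=\sum_{m\le r}W(m)$ and $\|Y_r\|_2\le Cr^3$. By (A.4) and (A.9),
$$\mathbb E[X_rX_r^T]\le M_r+Cr^{7/2}I.$$
Since $\|X_r\|_2\le Cr^{7/2}$, it follows that
$$\mathbb E[U_rU_r^T]\le M_r+Cr^{13/2}I\le(1+Cr^{-1/2})M_r.$$
Thus $\mathbb E[\delta_r\delta_r^T]\le(1+Cr^{-1/2})M_r^{-1}$. For $t_r\le k<t_{r+1}$ we have $\delta(k)=\delta_r$, so (A.3) gives (8). The constants depend on $x_0$ only through a bound for $u_0=\sqrt N\|x_0\|$.

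*Step 4: power.* Along the data phases, $\mathbb E\|z_i(k)\|^2\to\|x_0\|^2$. In the exchange phases the power is bounded, by (A.9) and Lemma C.2. These phases occupy a vanishing fraction of time.

*Step 5: sensitivity.* In the Gaussian case, let $\partial$ denote the difference between the runs at $\theta$ and $\theta'$. The matrix relays are identical in the two runs, and so are $\hat A_i$ and $W_l(r)$. Hence
$$\|\partial s_l\|_2=r^{-3}\|\Delta_l(r)\partial\delta_{r-1}\|_2\le Cr^{-4}\|\partial U_{r-1}\|_2.$$
Apply $\partial$ to (A.6) and repeat Step 2, using the last assertion of Lemma C.2. This gives
$$\|M_r\partial\varepsilon_r\|_2\le Cr^2\sum_l\|\partial s_l\|_2\le Cr^{-2}\|\partial U_{r-1}\|_2.$$
By (A.8), $\|\partial U_r\|_2\le(1+Cr^{-2})\|\partial U_{r-1}\|_2$. So $\|\partial U_r\|_2\le C\|\theta-\theta'\|$, with $C$ independent of $\theta,\theta'$.

Finally, $\partial\bar x_i(r)=\theta-\theta'+[M_r^{-1}\partial U_r]_i$. Thus $\kappa(k)\le1+Cr^{-7}$ in the data phase of epoch $r$. In its exchange phase, $\kappa(k)\le Cr^{-4}$. ∎

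**Proof of Corollary 1.** For large $k$ we have $(c/k)I_n\le R_i(k)\le(C/k)I_n$. By (C2)–(C3), $ck\le\sum_{s<k}\operatorname{tr}G(s)\le Ck$. Summation by parts shows that $\mathcal R_i(T)$ is of exact order $\ln T$.

The upper bounds follow from (8). The lower bound for the error follows from Theorem 1(II), summed over an orthonormal basis. For the regret, apply Theorem 1(II) to the transposed rows of all $H_j(k)$ and sum over $k$. The same density $p$ serves for every $k$, and a supremum over $B$ dominates the average under $p$. ∎

**Proof of Theorem 3.** Let $x_0$ be uniform on $B$ and independent of the noises. Put $m_T=\sum_{k=0}^T\mathbb E\|\delta(k)\|^2$, averaged also over $x_0$. We may assume that $m_T<\infty$. Write $\mathsf I$ for mutual information.

Divide the received signals by $\beta$. The new observation of node $i$ at instant $k$ is then $O=X+Z$, where
$$X=\big(H_i(k)x_0,\ (\beta^{-1}x_j(k))_{j\in\mathcal N_i(k)}\big)$$
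and $Z$ is standard normal, independent of $(x_0,X,D_i(k))$. Form $\hat X$ from $X$ by replacing $x_0$ and every $x_j(k)$ with $x_i(k)$. Since $\hat X$ is a function of $D_i(k)$,
$$\mathsf I(x_0;O\,|\,D_i(k))\le\mathbb E\,\mathrm{KL}\big(\mathsf N(X,I)\,\|\,\mathsf N(\hat X,I)\big)=\tfrac12\mathbb E\|X-\hat X\|^2.$$
Summing over $i$ and $k<T$, the chain rule gives
$$\sum_i\mathsf I(x_0;D_i(T))\le\tfrac12\sum_{k<T}\mathbb E[\delta^T(k)Q(k)\delta(k)]\le\tfrac12qm_T.$$

On the other hand, $\mathbb E\|\delta(k)\|^2\le m_T/T$ for some $k\le T$. For this $k$ and every $i$, the Gaussian maximum entropy bound gives
$$\mathsf I(x_0;D_i(T))\ge\mathsf I(x_0;x_i(k))\ge n\ln\ell-\frac n2\ln\frac{2\pi e\,m_T}{nT}.$$
Therefore $qm_T\ge Nn(\ln T-\ln m_T-C)$. Along any subsequence on which $m_T/\ln T$ is bounded, $\ln m_T\le\ln\ln T+C$. Hence $\liminf m_T/\ln T\ge Nn/q$. ∎

**Verification of Example 2.** The ring Laplacian has eigenvalues $\nu_j$, and $L(k)$ is twice this Laplacian. This gives the formula for $R_i(k)$, whose limit is a Riemann integral.

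To prove (9), fix a large $k$ and put
$$\varphi_\nu(s)=\prod_{s<t<k}\big(1-\lambda(t)-a(t)-\nu b(t)\big),\qquad\varphi=\varphi_0,\qquad\omega(s)=\sum_{s<t<k}b(t).$$
Diagonalizing (3) gives
$$\operatorname{Var}x_i(k)=\sum_{s<k}\big(a^2(s)+2\beta^2b^2(s)\big)\frac1N\sum_j\varphi_{\nu_j}^2(s).$$
Choose $k_0$ such that $\lambda(t)+a(t)\le1/2$ and $b(t)\le1/16$ for $t\ge k_0$. Then $\varphi_\nu(s)\ge\varphi(s)e^{-4\nu\omega(s)}$ for $s\ge k_0$ and $0\le\nu\le4$. The indices $0\le j<N(1+\omega(s))^{-1/2}$ satisfy $\nu_j\omega(s)\le4\pi^2$. Hence
$$\frac1N\sum_j\varphi_{\nu_j}^2(s)\ge c\,\varphi^2(s)(1+\omega(s))^{-1/2}.$$
Let $s_*$ be the first $s\ge k_0$ with $\omega(s)\le1/\beta$. By the Cauchy–Schwarz inequality,
$$k\operatorname{Var}x_i(k)\ge c\sqrt\beta\,\Big(\sum_{s_*\le s<k}\big(a(s)+\beta b(s)\big)\varphi(s)\Big)^2.\tag{A.10}$$

The coefficient of $x_0$ in $x_i(k)$ is $\sum_{s<k}a(s)\varphi(s)$, and it tends to one by consistency. The terms with $s<k_0$ tend to zero because $\sum a=\infty$. So $\sum_{k_0\le s<k}a(s)\varphi(s)\ge3/4$ for large $k$.

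If the terms with $s\ge s_*$ contribute at least $1/4$, then (A.10) gives (9). Otherwise $s_*>k_0$, and the earlier terms contribute at least $1/2$. Since $\varphi(s)-\varphi(s-1)\ge a(s)\varphi(s)$ for $s\ge k_0$, we get $\varphi(s)\ge1/2$ for $s\ge s_*$. The sum in (A.10) is then at least $\beta\omega(s_*-1)/2>1/2$, which again gives (9). ∎

## Appendix B. Proofs of Lemmas 1–2

**Proof of Lemma 1.** Drive the runs at $\theta_1,\dots,\theta_N$ with the same noises $\zeta$. Define new noises $\tilde\zeta$ by
$$\tilde v_l(s)=v_l(s)+H_l(s)(\theta_l-\theta),$$
$$\tilde\xi_{jl}(s)=\xi_{jl}(s)+\beta^{-1}\big(z_j^{\theta_l}(s)-z_j^{\theta_j}(s)\big),\qquad(j,l)\in\mathcal E(s).$$
The noises of absent links are unchanged. Run the algorithm with parameter $\theta$ and noises $\tilde\zeta$, and mark this run by tildes. We claim that
$$\tilde D_l(s)=D_l^{\theta_l}(s)\qquad\text{for all }l,s.$$
The records are empty at $s=0$. If the claim holds at $s$, then $\tilde z_j(s)=z_j^{\theta_j}(s)$ for all $j$. Therefore
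$$\tilde y_l(s)=H_l(s)\theta_l+v_l(s)=y_l^{\theta_l}(s),$$
$$\tilde\mu_{jl}(s)=z_j^{\theta_j}(s)+\beta\tilde\xi_{jl}(s)=z_j^{\theta_l}(s)+\beta\xi_{jl}(s)=\mu_{jl}^{\theta_l}(s).$$
This proves the claim at $s+1$.

Consequently $P_{i,k}^{\theta_i}$ and $P_{i,k}^\theta$ are the images, under one map, of the laws of $(\tilde\zeta(s))_{s<k}$ and $(\zeta(s))_{s<k}$. By data processing, it suffices to compute the relative entropy of these two laws.

Write $\tilde\zeta(s)=\zeta(s)+\eta(s)$. The shift $\eta(s)$ is a Borel function of $\zeta(0),\dots,\zeta(s-1)$. By induction, $\zeta$ and $\tilde\zeta$ generate the same filtration. Given its past, $\tilde\zeta(s)$ therefore has law $\mathsf N(\eta(s),I)$. By the chain rule, the relative entropy equals $\frac12\sum_{s<k}\mathbb E\|\eta(s)\|^2$, which is the stated bound. ∎

**Proof of Lemma 2.** Fix a nonempty proper subset $\mathcal S$. Evaluate the quadratic form of the Laplacian in (i) at the indicator of $\mathcal S$. By balance, the conditionally expected weight leaving $\mathcal S$ in a block is at least
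$$\gamma_0|\mathcal S|(N-|\mathcal S|)/N\ge\gamma_0/2.$$
So the conditionally expected number of links leaving $\mathcal S$ is at least $\gamma_0/(2\rho_0)$.

For each block, consider this number of links and the entries of the sum of the $G(k)$. These variables have bounded fourth moments. Center them by their conditional means, and sum over the $O(m)$ blocks that start in $\mathcal T_m$. By Burkholder's inequality, each such sum has fourth moment $O(m^2)$. Its modulus exceeds $\epsilon m$ with probability $O(m^{-2})$, so it is $o(m)$ almost surely by the Borel–Cantelli lemma. Discarding at most one block gives (C1). Summing over $m\le\sqrt k-2$ and using (ii) gives (C3).

For (C2), the eighth moment hypothesis is understood, as in [1], conditionally on the past: the conditional expectation of $\|\mathcal H(k)\|^8$ is bounded by a constant almost surely. The block sums of $\|\mathcal H(k)\|^2$ then have bounded conditional means and bounded fourth moments. By the same argument, their sum over the blocks that start in $\mathcal T_m$ is $O(m)$ almost surely. For large $m$, the blocks that start in $\mathcal T_{m-1}\cup\mathcal T_m$ cover $\mathcal T_m$. This proves (C2). ∎

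## Appendix C. Key Lemmas

**Lemma C.1.** Assume (C1)–(C3). The sum of $\|Q(s)\|$ over any interval of $t$ instants in $[0,k]$, $k\ge1$, is at most $C(t+\sqrt k)$. Moreover, $ckI\le J(k)\le CkI$ for large $k$.

*Proof.* Cover the interval by windows $\mathcal T_m$, and use (C2) and the boundedness of $L(s)$. This gives both upper bounds.

By (C1), every cut is crossed at least $ck$ times before a large instant $k$. The pairs of nodes joined at least $ck/N^2$ times therefore form a connected graph. Hence, for all $g\in\mathbb R^{Nn}$,
$$k\sum_i\|g_i-g_1\|^2\le Cg^TJ(k)g.$$
By (C2) and (C3),
$$c_1k\|g_1\|^2\le2\sum_{s<k}\sum_i\|H_i(s)g_i\|^2+Ck\sum_i\|g_i-g_1\|^2\le Cg^TJ(k)g.$$
Together these give the lower bound. ∎

**Lemma C.2.** Assume (A1), (A2) and (C1). Suppose that a relay in epoch $r$ starts at instant $k_0$ and carries an $\mathscr F(k_0-1)$-measurable vector $w$. Let $\mathbb E'$ be the expectation given $\mathscr F(k_0-1)$. Every signal $z_i(k)$ of the relay and every copy $\hat w_i$ satisfy
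$$\mathbb E'\|z_i(k)\|^2\le C(1+\|w\|^2),\qquad\mathbb E'\|\hat w_i-w\|^2\le Cr^{-4}(1+\|w\|^2).$$
In the Gaussian case, change $w$ by $\partial w$ and keep the noises fixed. Then each signal changes by at most $\|\partial w\|$, and $\hat w_i-w$ changes by at most $Cr^{-2}\|\partial w\|$.

*Proof.* Let $l$ be the source, and let $d_t$ stack the vectors $z_i-w$ after $t$ stages. By (5),
$$d_{t+1}=(P_t\otimes I_n)d_t+\eta_t.$$
Here $P_t$ is a deterministic stochastic matrix whose $l$-th row is $e_l^T$. For $i\ne l$ and $j\ne i$, its $(i,j)$ entry is the number of uses of the link $(j,i)$ in the stage, divided by $Nr^4$. Its diagonal entries are at least $1/N$. The $l$-th blocks of $d_t$ and $\eta_t$ vanish. By (A1)–(A2),
$$\mathbb E'\|\eta_t\|^2\le Cr^{-4}(1+\mathbb E'\|d_t\|^2).\tag{C.1}$$
For any finite set of values of $r$, the assertions follow by iterating these relations and enlarging $C$. So let $r$ be large.

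The windows $\mathcal T_m$ that meet epoch $r$ have length $O(r^{7/2})=o(r^4)$. Complete windows thus cover at least half of each stage. By (C1), every cut is crossed in each direction at least $c_1r^4/6$ times per stage. Put $\gamma=\min\{1/N,\ c_1/(6N^3)\}$. For every proper subset $\mathcal S$ containing $l$, there are then $j\in\mathcal S$ and $i\notin\mathcal S$ with $(P_t)_{ij}\ge\gamma$.

Consider the nodes $i$ for which the $(i,l)$ entry of a product of $m$ consecutive matrices is at least $\gamma^m$. This set is $\{l\}$ for $m=0$. With each further factor it keeps its members, and it gains one unless it is already $\mathcal V$. So a product of $N-1$ consecutive matrices has all entries of its $l$-th column at least $\gamma^{N-1}$. On vectors with zero $l$-th coordinate, this product contracts the maximum norm by the factor $1-\gamma^{N-1}$. Products of $m$ consecutive matrices therefore have norm at most $C\varrho^m$ on that subspace, with $\varrho<1$ independent of $r$.

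Put $\alpha_t=(\mathbb E'\|d_t\|^2)^{1/2}$. By (C.1) and Minkowski's inequality, for $t\ge1$,
$$\alpha_t\le C\varrho^t\|w\|+Cr^{-2}\Big(1+\max_{s<t}\alpha_s\Big).$$
For large $r$ this gives $\max_{t\le r}\alpha_t\le C(1+\|w\|)$. Since $\varrho^r\le Cr^{-2}$, it then gives $\alpha_r\le Cr^{-2}(1+\|w\|)$.

In the Gaussian case, $\eta_t$ does not depend on $w$. The changes of the signals are thus convex combinations of $0$ and $\partial w$, and $\|\partial d_r\|\le C\varrho^r\|\partial w\|$. ∎
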